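# Sharp Limits on the Uniqueness of Fractional Bethe Minima in Gaussian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when the fractional Bethe free energy of a Gaussian model has a unique minimum. Cseke and Heskes (2008) showed that this function is bounded from below under pairwise normalizability, $\lambda_{max}(|\mathbf R|)<1$, and suggested that its global minimum is then unique. We show that this fails for every fractional parameter $\alpha>1$, and we determine exactly how much of it remains true. In terms of the interactions, the minimum is unique if $\lambda_{max}(|\mathbf R|)\le 1/\sqrt\alpha$, while every larger bound admits models with two global minima whose variances differ by an arbitrarily large factor. In terms of the graph, we give a necessary and sufficient condition for uniqueness, valid for arbitrary edge parameters $\alpha_{ij}$. The condition is weaker than the usual convexity condition, and deciding it is coNP-complete.

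## 1 Introduction

Fractional Bethe free energies (Wiegerinck and Heskes, 2003) approximate the marginals of a graphical model by giving the mutual information of each edge a weight $1/\alpha_{ij}$. The family contains the mean field approximation ($\alpha\to0$), the Bethe approximation ($\alpha=1$) and, for larger parameters, the convex approximations of Wainwright et al. (2003). A free energy determines the approximate marginals unambiguously only if its minimum exists and is unique.

For Gaussian models, existence was studied by Cseke and Heskes (2008, 2011). With the information matrix normalized to $\mathbf I+\mathbf R$, all fractional free energies are bounded from below if $\lambda_{max}(|\mathbf R|)<1$, and none is if $\lambda_{max}(|\mathbf R|)>1$. The first condition is pairwise normalizability, under which ordinary message passing converges (Malioutov et al., 2006). On the basis of experiments, Cseke and Heskes suggested that it also makes the global minimum of every fractional free energy unique.

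Two kinds of results support this suggestion. For $\alpha=1$, Watanabe (2026, Theorem 4) proved that a pairwise normalizable model has exactly one stationary point, and that in any model at most one stationary point has a positive semidefinite Hessian. He makes no claim for fractional $\alpha$. For $\alpha$ large enough, depending on the graph, the free energy is convex. Loh and Wibisono (2014) determined the exact range of convexity for discrete models. The parameters in between interpolate from the Bethe to the convex approximations (e.g., Behjoo and Chertkov, 2023), and one might expect uniqueness there as well.

We show that uniqueness fails in this intermediate range, and we locate the failure exactly in two ways. Theorem 1 gives the best possible condition on $\lambda_{max}(|\mathbf R|)$ over all graphs. Theorem 2 gives the exact condition on the graph and the $\alpha_{ij}$ over all models. Its proof cannot rely on convexity. Instead, it determines the sign of the third derivative at every stationary point where a local minimum could appear or disappear.

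## 2 Background

Let $G=(V,E)$ be a simple graph with $N$ nodes. A *model on $G$* is a density $p(\mathbf x)\propto\exp\{\mathbf h^T\mathbf x-\frac12\mathbf x^T\mathbf J\mathbf x\}$, where $\mathbf J$ is positive definite and its off-diagonal entries vanish outside $E$. Let $\mathbf J^-$ have diagonal entries $J_{ii}$ and off-diagonal entries $-|J_{ij}|$. The model is *pairwise normalizable* if $\mathbf J^-$ is positive definite. After rescaling the variables so that $\mathbf J=\mathbf I+\mathbf R$ has unit diagonal, this means $\lambda_{max}(|\mathbf R|)<1$.

Fix $\alpha_{ij}>0$ and put $c_{ij}=1/\alpha_{ij}$. For approximate marginals with means $\mathbf m$, variances $v_i=\sigma_i^2$ and covariances $\sigma_{ij}$, the fractional Bethe free energy is, up to a constant,

$$
F_{\boldsymbol\alpha}=\tfrac12\mathbf m^T\mathbf J\mathbf m-\mathbf h^T\mathbf m+\tfrac12\sum_i(J_{ii}v_i-\log v_i)+\sum_{ij\in E}\Big[J_{ij}\sigma_{ij}-\frac{c_{ij}}2\log\Big(1-\frac{\sigma_{ij}^2}{v_iv_j}\Big)\Big].
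$$

For fixed variances this is strictly convex in the other variables, which can be eliminated (Welling and Teh, 2001; Cseke and Heskes, 2008). For $\gamma\ge0$, define $t=t(\gamma)\ge0$ and $g$ by

$$
t(1+t)=\gamma^2,\qquad g(\gamma)=2t-\log(1+t),
$$

so that $\gamma g'(\gamma)=2t$. Write $\gamma_{ij}=\alpha_{ij}|J_{ij}|\sigma_i\sigma_j$ and $t_{ij}=t(\gamma_{ij})$. The optimal squared correlation on an edge is $s_{ij}=t_{ij}/(1+t_{ij})$, and $2F_{\boldsymbol\alpha}$ reduces, up to a constant, to

$$
\Phi=\sum_i(J_{ii}v_i-\log v_i)-\sum_{ij\in E}c_{ij}\,g(\gamma_{ij}).\tag{1}
$$

The stationary points, local minima and global minima of $F_{\boldsymbol\alpha}$ correspond one to one to those of $\Phi$.

Put $\varphi(\gamma)=2\gamma-g(\gamma)$. Since $0\le\gamma-t\le\frac12$, we have $0\le\varphi(\gamma)-\log(1+\gamma)\le1$. In this notation,

$$
\Phi=\boldsymbol\sigma^T\mathbf J^-\boldsymbol\sigma-\sum_i\log v_i+\sum_{ij\in E}c_{ij}\,\varphi(\gamma_{ij}).\tag{2}
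$$

Hence, for pairwise normalizable models, $\Phi$ is *coercive*: its sublevel sets are compact in $(0,\infty)^N$, locally uniformly in $\mathbf J$.

## 3 Main results

We begin with three elementary properties, from which we derive the spectral threshold. We then prove a lemma on degenerate stationary points and use it to characterize the graphs. All derivatives of $\Phi$ are taken in the coordinates $u_i=\log v_i$, and inequalities between vectors are componentwise.

**Property 1.** *The gradient of $\Phi$ is*

$$
\partial_i\Phi=J_{ii}v_i-1-\sum_jc_{ij}t_{ij}.\tag{3}
$$

*At a stationary point, the Hessian $\mathbf B$ is given by*

$$
\mathbf f^T\mathbf B\mathbf f=\sum_if_i^2+\sum_{ij\in E}c_{ij}\frac{s_{ij}^2(f_i^2+f_j^2)-2s_{ij}f_if_j}{1-s_{ij}^2}.\tag{4}
$$

*Proof:* The term $g(\gamma_{ij})$ is a function of $u_i+u_j$. Its first three derivatives are

$$
t=\frac s{1-s},\qquad \dot t=\frac{s}{1-s^2},\qquad \ddot t=\frac{1+s^2}{(1+s)^2}\,\dot t.\tag{5}
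$$

This gives (3) and the Hessian form $\sum_iJ_{ii}v_if_i^2-\sum_{ij} c_{ij}\dot t_{ij}(f_i+f_j)^2$. Now substitute $J_{ii}v_i=1+\sum_jc_{ij}t_{ij}$. ∎

For $c_{ij}=1$, the matrix in (4) is the weighted Ihara–Bass matrix, whose relation to the Bethe free energy is due to Watanabe and Fukumizu (2009).

**Property 2.** *If $\nabla\Phi(\mathbf u^\circ)>0$, then $\Phi$ has a local minimum $\mathbf u<\mathbf u^\circ$. If $\nabla\Phi(\mathbf u^\circ)<0$ and the model is pairwise normalizable, then $\Phi$ has a local minimum $\mathbf u>\mathbf u^\circ$.*

*Proof:* Because of the terms $-\log v_i$, the minimum of $\Phi$ on $\{\mathbf u\le\mathbf u^\circ\}$ is attained. By (3), $\partial_i\Phi$ is non-increasing in $u_j$ for $j\ne i$, so it is positive on the face $u_i=u_i^\circ$. The minimizer is therefore interior. The second statement follows in the same way, using coercivity. ∎

To obtain exact ties between minima we use a form of the Maxwell construction. For $A,M>1$, we say that a function $\chi$ on $(0,\infty)$ has a *barrier on $[A,MA]$* if $\chi>\chi(1)$ on this interval and $\chi(y_1)<\inf_{(0,MA]}\chi$ for some $y_1>MA$.

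**Property 3.** *Let $\chi$ be continuous, tend to $+\infty$ at $0$ and at $\infty$, and have a barrier on $[A,MA]$. Then for some $z>0$ the function $\chi(y)+zy$ has one global minimizer below $A$ and another above $MA$.*

*Proof:* For $z\ge0$, comparison with $y=1$ excludes minimizers in $[A,MA]$. The minimum over $y\ge MA$ minus the minimum over $y\le A$ is continuous in $z$. It is negative at $z=0$ and positive for large $z$, so it vanishes somewhere. ∎

We can now give the sharp replacement for pairwise normalizability.

**Theorem 1.** *For every $\alpha>1$ the following statements hold.*

(1) *If all $\alpha_{ij}\le\alpha$ and $\lambda_{max}(|\mathbf R|)\le1/\sqrt\alpha$, then $\Phi$ has exactly one stationary point, its global minimum.*

(2) *Let all $\alpha_{ij}=\alpha$. For every $\lambda\in(1/\sqrt\alpha,1)$ and $M>1$ there is a connected model with $\lambda_{max}(|\mathbf R|)<\lambda$ that has two global minima whose variances at some node differ by a factor greater than $M$.*

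*Proof:* *Statement (1):* Take $\mathbf J=\mathbf I+\mathbf R$ and discard the edges with $R_{ij}=0$. We show that $\mathbf B$ is positive definite at every stationary point, by distributing the term $\sum_if_i^2$ in (4) over the edges.

The Perron–Frobenius theorem, applied to each component, gives $\mathbf p>0$ with $\sqrt\alpha\,|\mathbf R|\mathbf p\le\mathbf p$. Put $w_i=p_i/\sigma_i$ and define

$$
T_{ij}=c_{ij}t_{ij},\quad k_{ij}=\max(c_{ij},1),\quad a_{ij}=\sqrt{T_{ij}(k_{ij}+T_{ij})},\quad Y_{ij}=a_{ij}\frac{w_j}{w_i}-T_{ij}.
$$

We have $R_{ij}^2v_iv_j=T_{ij}(c_{ij}+T_{ij})$ and $k_{ij}\le\alpha c_{ij}$, so $a_{ij}<\sqrt\alpha\,|R_{ij}|\sigma_i\sigma_j$. Thus $\sum_ja_{ij}w_j/w_i<v_i=1+\sum_jT_{ij}$, that is,

$$
\sum_jY_{ij}<1\quad\text{for all }i.\tag{6}
$$

All $Y_{ij}$ are non-negative. Indeed, $Y_{ij}<0$ implies $w_j/w_i<T_{ij}/a_{ij}<1$, and hence $Y_{ji}>k_{ij}\ge1$. By (6), some $Y_{jl}$ is then negative. Repeating the argument gives an infinite walk along which $w$ strictly decreases, which is impossible.

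Fix an edge, drop its indices, and write $Y=Y_{ij}$, $Y'=Y_{ji}$ and $\beta=s^2/(1-s^2)\le t$. The definitions give $YY'=ct(k-Y-Y')$. The matrix

$$
\begin{pmatrix}Y+c\beta&-cs/(1-s^2)\\-cs/(1-s^2)&Y'+c\beta\end{pmatrix}
$$

has positive diagonal and determinant $YY'-c\beta(c-Y-Y')$. If $c\le Y+Y'$, the determinant is at least $YY'\ge0$. Otherwise it is non-negative because $t\ge\beta$ and $k\ge c$. By (4), $\mathbf B$ is the sum of these positive semidefinite blocks and the diagonal matrix with entries $1-\sum_jY_{ij}>0$.

So $\Phi$ is coercive and all its stationary points are nondegenerate minima. Their basins under the gradient flow are disjoint open sets covering $\mathbb R^N$. Hence there is exactly one.

*Statement (2):* Put $c=1/\alpha$. Fix an integer $K>2\alpha$ and $0<\varepsilon<\lambda-1/\sqrt\alpha$. Take a complete graph on $K+1$ *core* nodes with $R_{ij}=-r$, where $r=\varepsilon/K$. Attach $n$ leaves to each core node with $R_{ij}=-b$, where $b>0$ and

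$$
\alpha nb^2=\theta:=1-\varepsilon+\eta .
$$

The parameters $\eta\in(0,\varepsilon)$ and $n$ are chosen below. For any such choice, $\lambda_{max}(|\mathbf R|)\le Kr+b\sqrt n<\lambda$.

We first minimize over the leaves. If a core node has variance $y$, then by (3) the optimal variance of each of its leaves is $1+ct$, where

$$
\frac{t(1+t)}{1+ct}=\frac{\alpha\theta y}{n}.
$$

Since $c<1$, the left side is strictly increasing and at least $t$. So the solution is unique and $t\le\alpha\theta y/n$. The minimized contribution of the $n$ leaves has derivative $-nct/y=-\theta(1+ct)/(1+t)$ in $y$. Up to a constant, it therefore equals $-\theta y+E_n(y)$, where

$$
E_n(0)=0,\qquad 0\le E_n'(y)\le(\alpha-1)\theta^2y/n.\tag{7}
$$

By (5), $g$ is convex in $\log\gamma$, so $2g(\alpha r\sqrt{v_iv_j})\le g(\alpha rv_i)+g(\alpha rv_j)$. Consequently

$$
\Phi\ge\text{const}+\sum_{i\in\text{core}}\chi(v_i),\qquad \chi(y)=(1-\theta)y-\log y-\frac{Kc}2g(\alpha ry)+E_n(y),\tag{8}
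$$

with equality when the core variances are equal and the leaves are optimal. In particular, $\chi$ tends to $+\infty$ at both ends, because $\Phi$ is coercive.

We can write $\chi(y)=\chi_0(y)-\eta y+E_n(y)$ with $\chi_0(y)=\frac{Kc}2\varphi(\alpha ry)-\log y$. As $Kc>2$, the function $\chi_0$ tends to $+\infty$ at both ends, but only logarithmically. Choose $A>1$ with $\chi_0>\chi_0(1)$ on $[A,\infty)$. For small $\eta>0$, the function $\chi_0(y)-\eta y$ has a barrier on $[A,MA]$, since it tends to $-\infty$ as $y\to\infty$. By (7), $\chi$ has the same barrier for large $n$.

Add the number $z$ of Property 3 to $J_{ii}$ at every core node. This replaces $\chi(y)$ by $\chi(y)+zy$ in (8), and gives the two global minima. After rescaling to unit diagonal, the entries of $|\mathbf R|$ have only decreased. ∎

In statement (2), the exact variances of the normalized model lie in $[1,1/(1-\lambda)]$, whatever the value of $M$. The ambiguity is therefore not caused by ill-conditioning.

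We now fix the graph and the $\alpha_{ij}$, and let the model vary. For a subgraph $H$ of $G$, not necessarily induced, define

$$
\mu(H)=|V(H)|-\sum_{ij\in E(H)}\frac1{\alpha_{ij}}.
$$

Cseke and Heskes (2008) showed that the sign of $\mu(G)$ decides boundedness for connected models with $\lambda_{max}(|\mathbf R|)=1$. The convexity condition of Loh and Wibisono (2014) is that $\mu(H)\ge0$ for all $H$. Uniqueness is governed by the following weaker requirement.

**Sign condition.** *There are no connected subgraphs $H\subset H'$ of $G$ with $\mu(H)<0<\mu(H')$.*

**Lemma.** *Assume the sign condition. Let $G$ be connected and $J_{ij}\neq0$ on all edges. If the Hessian at a stationary point is positive semidefinite and singular, then its kernel is spanned by a vector $\mathbf f>0$, and*

$$
D^3\Phi[\mathbf f,\mathbf f,\mathbf f]<0.
$$

*Proof:* The entries of $\mathbf B$ on the edges are negative, so the claim about the kernel follows from the Perron–Frobenius theorem. We extend $\mathbf f$ along the edges, write the third derivative as an integral, and evaluate it over level sets.

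*Step 1: the integral.* Turn $G$ into a metric graph $\Gamma$ by giving each edge the length $\ell_{ij}=-\log s_{ij}$ and the measure $d\nu=\frac12c_{ij}\,dx$. Extend $\mathbf f$ to a function $f$ on $\Gamma$ by solving $f''=f$ on each edge. This function is positive and strictly convex on each edge. Explicitly,

$$
f(x)=ae^{-x}+be^{x-\ell},\qquad f_i=a+sb,\qquad f_j=b+sa .
$$

Thus $f^2-f'^2=4sab$ along the edge, and $\int f\,dx=(1-s)(a+b)$.

By (3) and (5),

$$
D^3\Phi[\mathbf f,\mathbf f,\mathbf f]=\sum_if_i^3+\sum_{ij\in E}c_{ij}\big[t_{ij}(f_i^3+f_j^3)-\ddot t_{ij}(f_i+f_j)^3\big].
$$

Subtract $\sum_if_i^2(\mathbf B\mathbf f)_i=0$. The node terms cancel, and each edge contributes

$$
\begin{aligned}
c\,\dot t\,(f_i+f_j)\Big[f_i^2+f_j^2-\frac{1+s^2}{(1+s)^2}(f_i+f_j)^2\Big]
&=-\frac{2c\,\dot t}{(1+s)^2}(f_i+f_j)(f_i-sf_j)(f_j-sf_i)\\
&=-2cs(1-s)\,ab\,(a+b).
\end{aligned}
$$

It follows that

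$$
D^3\Phi[\mathbf f,\mathbf f,\mathbf f]=-\int_\Gamma f\,(f^2-f'^2)\,d\nu=-\int_0^\infty3\tau^2\,W(\{f>\tau\})\,d\tau,\tag{9}
$$

where $W(U)=\int_U(1-f'^2/f^2)\,d\nu$. The integrand of $W$ can be negative on some edges. We show that nevertheless $W(U)\ge0$ for every component $U$ of every set $\{f>\tau\}$.

*Step 2: a quadratic form.* For continuous, piecewise smooth functions $\xi$ on $\Gamma$, let

$$
Q(\xi)=\int_\Gamma(\xi'^2+\xi^2)\,d\nu+\sum_i\kappa_i\xi_i^2,\qquad\kappa_i=1-\tfrac12\sum_jc_{ij}.
$$

For given node values, the integral $\int(\xi'^2+\xi^2)\,dx$ over an edge is minimized by the solution of $\xi''=\xi$. The minimum is $(\xi_i^2+\xi_j^2)\coth\ell-2\xi_i\xi_j/\sinh\ell$. Substituting it into $Q$ gives exactly (4). This is the standard Dirichlet-to-Neumann reduction (e.g., Berkolaiko and Kuchment, 2013). Hence $Q\ge0$ and $Q(f)=0$, so the associated bilinear form satisfies $Q(f,\xi)=0$ for all $\xi$.

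Call a positive function $\xi$ *valley-shaped* if on each edge it is first non-increasing and then non-decreasing, where either part may be empty. On an edge $e=ij$, such a function satisfies $\int_e2\xi|\xi'|\,dx=\xi_i^2+\xi_j^2-2\min_e\xi^2$. Therefore

$$
Q(\xi)=\int_\Gamma(|\xi'|-\xi)^2d\nu+\sum_i\xi_i^2-\sum_{e\in E}c_e\min_e\xi^2.\tag{10}
$$

*Step 3: level sets.* Fix $\tau>0$ and a component $U$ of $\{f>\tau\}$. Let $\xi=f-\tau^2/f$ on $U$ and $\xi=0$ elsewhere. Then $Q(f,\xi)=0$ reads

$$
\tau^2W(U)=\int_U(f'^2+f^2)\,d\nu+\sum_{i\in U}\kappa_i(f_i^2-\tau^2).\tag{11}
$$

Define $\psi=f$ on $U$ and $\psi=\tau e^{-\operatorname{dist}(\cdot,U)}$ elsewhere. This function is valley-shaped. Indeed, by convexity, $U$ either contains a given edge or meets it in at most two end segments, on which $f$ increases towards the endpoints. On the rest of the edge, the distance to $U$ is the minimum of two affine functions with slopes $1$ and $-1$. In particular, $|\psi'|=\psi$ almost everywhere outside $U$.

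Let $H_y$ be the subgraph formed by the nodes and the whole closed edges contained in $\{\psi>y\}$. Apply (10) to $\max(\psi,\tau)$ and to the constant $\tau$, and subtract. Together with (11), this gives

$$
\tau^2W(U)=\int_U(|f'|-f)^2d\nu+\int_\tau^\infty2y\,\mu(H_y)\,dy.\tag{12}
$$

Applying (10) to $\psi$ itself and comparing with (12) gives

$$
\tau^2W(U)=Q(\psi)-\int_0^\tau2y\,\mu(H_y)\,dy.\tag{13}
$$

There are two cases. If all connected subgraphs of $H_\tau$ have $\mu\ge0$, then $\mu(H_y)\ge0$ for $y\ge\tau$, and (12) gives $W(U)\ge0$.

Otherwise, $H_\tau$ contains a connected subgraph $H$ with $\mu(H)<0$. For $y<\tau$, the set $\{\psi>y\}$ consists of the points at distance less than $\log(\tau/y)$ from $U$, so it is connected. A simple path in this set between two nodes consists of whole edges. Hence $H_y$ is connected, and it contains $H$. The sign condition gives $\mu(H_y)\le0$, and (13) gives $W(U)\ge Q(\psi)\ge0$.

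Finally, by strict convexity, $\max_e\min_ef<\max_if_i$. For $\tau$ strictly between these two numbers, $H_\tau$ has at least one node and no edges, so (12) gives $W(U)>0$. The claim now follows from (9). ∎

The Lemma says that a local minimum can disappear when the diagonal of $\mathbf J$ decreases, but never when it increases. This leads to the following dichotomy.

**Theorem 2.** *For any graph $G$ and parameters $\alpha_{ij}>0$ the following statements hold.*

(1) *If the sign condition holds, then every model on $G$ has at most one local minimum, and this minimum is nondegenerate and is the componentwise least stationary point. Every pairwise normalizable model on $G$ has exactly one stationary point.*

(2) *If the sign condition fails, then for every $M>1$ there is a pairwise normalizable model on $G$, with $J_{ij}\ne0$ on all edges, that has two global minima whose variances at some node differ by a factor greater than $M$.*

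*Proof:* *Statement (1):* The sign condition passes to subgraphs, and $\Phi$ is additive over components. We may thus assume that $G$ is connected and that $J_{ij}\neq 0$ on all edges. By the Lemma, every local minimum is nondegenerate. Let $\Phi_z$ correspond to $\mathbf J+z\mathbf I$, so that $\nabla\Phi_z=\nabla\Phi+z\mathbf v$.

By the implicit function theorem, a local minimum $\mathbf u(0)$ extends to a smooth branch $\mathbf u(z)$ of nondegenerate local minima of $\Phi_z$ on a maximal interval $[0,z^*)$. A positive definite matrix with non-positive off-diagonal entries has a non-negative inverse, so $\mathbf u'(z)=-\mathbf B^{-1}\mathbf v<0$. Moreover, $v_i(z)\ge1/(J_{ii}+z)$ by (3).

Suppose that $z^*<\infty$. Then $\mathbf u(z)$ decreases to a stationary point $\bar{\mathbf u}$ of $\Phi_{z^*}$. Its Hessian $\mathbf B$ is positive semidefinite, and it is singular by maximality. With $\boldsymbol\delta=\mathbf u(z)-\bar{\mathbf u}>0$, we have

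$$
(z^*-z)\mathbf v(z)=\nabla\Phi_{z^*}(\bar{\mathbf u}+\boldsymbol\delta)=\mathbf B\boldsymbol\delta+\tfrac12D^3\Phi_{z^*}[\boldsymbol\delta,\boldsymbol\delta,\cdot]+O(\|\boldsymbol\delta\|^3).
$$

Multiplying by the kernel vector $\mathbf f>0$ gives

$$
0<(z^*-z)\,\mathbf f^T\mathbf v(z)=\tfrac12D^3\Phi_{z^*}[\boldsymbol\delta,\boldsymbol\delta,\mathbf f]+O(\|\boldsymbol\delta\|^3).\tag{14}
$$

So $z^*-z=O(\|\boldsymbol\delta\|^2)$, hence $\mathbf B\boldsymbol\delta=O(\|\boldsymbol\delta\|^2)$, and hence $\boldsymbol\delta/\|\boldsymbol\delta\|\to\mathbf f/\|\mathbf f\|$. Dividing (14) by $\|\boldsymbol\delta\|^2$ and taking the limit gives $D^3\Phi_{z^*}[\mathbf f,\mathbf f,\mathbf f]\ge0$, contrary to the Lemma. Therefore $z^*=\infty$.

Now take two local minima. Since their branches decrease, the variances on both stay in a fixed bounded box. They are fixed points of the map

$$
v_i\mapsto\frac{1+\sum_jc_{ij}t_{ij}}{J_{ii}+z}.\tag{15}
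$$

As $t$ is a 1-Lipschitz function of $\gamma^2$, this map has Lipschitz constant $O(1/z)$ on the box. So the branches agree for large $z$. The set of $z$ at which they agree is closed, and it is open by the implicit function theorem. Hence they agree at $z=0$.

Let $\mathbf u(0)$ be the local minimum and $\mathbf u^\circ$ any stationary point. Then $\nabla\Phi_z(\mathbf u^\circ)=z\mathbf v^\circ$. For $z>0$, Property 2 gives a local minimum of $\Phi_z$ below $\mathbf u^\circ$, which must be $\mathbf u(z)$. Letting $z\to0$ gives $\mathbf u(0)\le\mathbf u^\circ$. If the model is pairwise normalizable, then a minimum exists, and the same argument with small $z<0$ gives $\mathbf u(0)\ge\mathbf u^\circ$.

*Statement (2):* Let $H\subset H'$ violate the sign condition and fix a node $o$ of $H$. For a symmetric matrix $\mathbf J$, define $\Phi$ by (1) and let

$$
\chi_{\mathbf J}(y)=\inf\{\Phi: v_o=y\}.
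$$

Adding $z$ to $J_{oo}$ adds $zy$ to $\chi_{\mathbf J}$. Consider the open set of matrices $\mathbf J$ for which $\mathbf J^-+\mathbf e_o\mathbf e_o^T$ is positive definite. On this set, locally uniform coercivity shows that the infimum is attained, that $\chi_{\mathbf J}(y)$ is jointly continuous, and that it tends to $+\infty$ as $y\to0$, locally uniformly in $\mathbf J$. A barrier therefore survives small changes of $\mathbf J$.

We first work on $H'$. For $\eta>0$, take the Laplacian of $H'$ with weight $1$ on the edges of $H$ and weight $\eta$ on the other edges. Let $\mathbf J_\eta$ be obtained from it by multiplying the rows and columns outside $V(H)$ by $\eta^{-1/2}$. As $\eta\to0$,

$$
\mathbf J_\eta\to\mathbf J_0=\mathbf L_H\oplus\mathbf P.
$$

Here $\mathbf L_H$ is the Laplacian of $H$. The block $\mathbf P$ is a proper principal submatrix of the Laplacian of the connected graph $H'$, so it is positive definite. All $\mathbf J_\eta$ with $\eta\ge0$ lie in the open set above.

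We claim that $\chi_{\mathbf J_0}(y)\to+\infty$ as $y\to\infty$. The block $\mathbf P$ contributes a constant. On $H$, let $\bar\sigma=\max_i\sigma_i\ge\sqrt y$. If all $\sigma_i\ge\bar\sigma/2$, then the contribution of $H$ to (2) is at least $-2\mu(H)\log\bar\sigma-O(1)$. Otherwise, the Cauchy–Schwarz inequality along a path gives $\boldsymbol\sigma^T\mathbf L_H\boldsymbol\sigma\ge\bar\sigma^2/(4N)$, and the contribution is at least $\bar\sigma^2/(4N)-2|V(H)|\log\bar\sigma$. Both bounds tend to $+\infty$, which proves the claim.

Choose $A>1$ with $\chi_{\mathbf J_0}>\chi_{\mathbf J_0}(1)$ on $[A,MA]$, and fix $\eta>0$ so small that the same holds for $\mathbf J_\eta$. The matrix $\mathbf J_\eta$ has a positive null vector. Evaluating (2) with $\boldsymbol\sigma$ proportional to this vector gives

$$
\chi_{\mathbf J_\eta}(y)\le-\mu(H')\log y+O(1)\to-\infty .
$$

Thus $\chi_{\mathbf J_\eta}$ has a barrier on $[A,MA]$.

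Extend $\mathbf J_\eta$ by an identity block on the remaining nodes of $G$, and add $\varepsilon(\mathbf L_G+\mathbf I)$. The result is pairwise normalizable and non-zero on every edge. For small $\varepsilon>0$ it retains the barrier. By Property 3, a suitable increase of $J_{oo}$ gives the two global minima. ∎

The map (15) with $z=0$ is monotone. Iterated from the mean field variances $1/J_{ii}$, it converges to the least stationary point whenever a stationary point exists. Under the sign condition it therefore finds the local minimum whenever there is one, even if $\Phi$ is unbounded from below.

The sign condition holds when all $\alpha_{ij}\le1$, because $\mu$ then cannot increase as a connected subgraph grows. For a common parameter $\alpha>1$ it takes the following form.

**Corollary 1.** *Let $G$ be connected and all $\alpha_{ij}=\alpha>1$. Some pairwise normalizable model on $G$ has two global minima if and only if there is a node set $S$ that spans more than $\alpha|S|$ edges and satisfies*

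$$
\lfloor(\alpha-1)|S|\rfloor+1<(\alpha-1)N.\tag{16}
$$

*Proof:* Let $\operatorname{ex}(H)=|E(H)|-|V(H)|$, so that $\alpha\mu(H)=(\alpha-1)|V(H)|-\operatorname{ex}(H)$. On connected subgraphs, $\operatorname{ex}$ is non-decreasing under inclusion. A pair violating the sign condition thus satisfies

$$
(\alpha-1)|V(H)|<\operatorname{ex}(H)\le\operatorname{ex}(H')<(\alpha-1)N,
$$

and we can take $S=V(H)$.

Conversely, by passing to a component we may assume that $S$ induces a connected graph. Delete edges lying on cycles until the remaining graph $H$ has $\operatorname{ex}(H)=\lfloor(\alpha-1)|S|\rfloor+1$. Then $\mu(H)<0$. Attach the other nodes of $G$ one at a time, each by a single edge. The resulting graph $H'$ has $\operatorname{ex}(H')=\operatorname{ex}(H)$, so $\mu(H')>0$ by (16). ∎

Inequality (16) holds whenever $|S|<N-1/(\alpha-1)$. For $\alpha>1$, the convexity condition is therefore almost necessary for uniqueness: it may be violated only on sets that omit at most $1/(\alpha-1)$ nodes.

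The convexity condition can be tested in polynomial time by submodular minimization. Unless P = NP, the exact condition cannot.

**Corollary 2.** *Given $G$ and rational $\alpha_{ij}>0$, it is coNP-complete to decide whether every pairwise normalizable model on $G$ has a unique global minimum.*

*Proof:* By Theorem 2, a pair $H\subset H'$ certifies a negative answer. For hardness we reduce from the NP-complete problem Exact Cover by 3-Sets (Garey and Johnson, 1979): given triples from a set of $3q$ elements, do $q$ of them cover the set?

Take an edge $oo'$, a node for each element, and a node for each triple. Join each triple to $o$ and to its three elements, and attach a leaf to each element. With $\varepsilon=1/(10q)$ and $\delta=1/(2|E|)$, set

$$
c_{oo'}=2+(3q-1)\varepsilon\delta,\qquad c_e=1-(\tfrac43+\varepsilon)\delta\ \text{ on element–leaf edges},\qquad c_e=1+\delta\ \text{ otherwise}.
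$$

Suppose that $H\subset H'$ violates the sign condition, and let $H'$ contain $p$ triples, $k$ elements and $l$ of their leaves. Note that $k\varepsilon<\frac13$.

If $H'$ contains a cycle, then after removing the leaves and $o'$ it has at least as many edges as nodes. Hence $\mu(H')\le\delta(k/3+k\varepsilon-p-\iota)$, where $\iota\in\{0,1\}$ indicates whether $o\in H'$. If $\iota=1$, then $k\le3p$. If $\iota=0$, counting edges gives $p+k\le3p$, and $p\ge1$. In both cases $\mu(H')<0$, a contradiction.

So $H'$ is a tree. A tree avoiding the edge $oo'$ has $\mu\ge1-|E|\delta>0$, so $H$ and $H'$ contain this edge. For a tree containing $oo'$ we have $l\le k\le3p$ and

$$
\mu(H')/\delta=(\tfrac43l-p-k)+(l-3q+1)\varepsilon .
$$

The first term is a non-positive multiple of $\frac13$, and the second is at most $\varepsilon$. The sum is positive exactly when $l=k=3p=3q$, which gives an exact cover. Conversely, an exact cover gives such a tree $H'$, and the single edge $oo'$ serves as $H$. ∎

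## 4 Examples

**Example 1 (two local minima).** Let $\alpha=2$ and take the graph in the proof of Theorem 1 with $K=16$, $r=1/64$, $n=10^4$ and $\theta=0.8$. Then

$$
\lambda_{max}(|\mathbf R|)=\tfrac18+\sqrt{\tfrac1{64}+\tfrac25}<0.77,
$$

so all exact variances are below $4.4$. From (8),

$$
y\chi'(y)=0.2\,y-1-8\,t(y/32)+yE_n'(y),\qquad 0\le yE_n'(y)\le0.64\cdot10^{-4}y^2 .
$$

This expression is negative at $y=1$. At $y=12$ we have $t=1/8$, and it is at least $0.4$. At $y=120$ we have $t\ge3.25$, and it is below $-2$. Since $\chi(y)\to\infty$, there is one local minimum with core variance in $(1,12)$ and another with core variance above $120$.

**Example 2 (small graphs).** By Corollary 1, applied to each component, uniqueness holds on all graphs with $N$ nodes when $\alpha\le1+1/N$. This bound is exact for every $N\ge5$. Take the complete graph on four nodes, remove one edge, and attach a path with $N-4$ further nodes. Then Corollary 1 gives two global minima for every $\alpha\in(1+1/N,\,5/4)$. In particular, five variables suffice, and a common $\alpha$ admits no counterexample with fewer.

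**Example 3 (grids).** On square grids the sign condition holds for $\alpha\le1$ and for $\alpha\ge2$. For $1<\alpha<2$, an $a\times a$ block with $a$ large spans $2a(a-1)>\alpha a^2$ edges. Every sufficiently large grid therefore carries a pairwise normalizable model with two global minima.

## 5 Conclusions and future research

Pairwise normalizability makes every Gaussian fractional Bethe free energy bounded from below, but the corresponding condition for uniqueness depends on $\alpha$. For $\alpha>1$, the largest bound on $\lambda_{max}(|\mathbf R|)$ that guarantees a unique minimum on all graphs is $1/\sqrt\alpha$.

On a fixed graph, the sign condition is equivalent to each of three properties: a unique global minimum for all pairwise normalizable models, a unique stationary point for all such models, and at most one local minimum for all models. Raising $\alpha$ only part of the way from the Bethe value towards a convex approximation can thus create competing minima that neither endpoint has.

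The examples that approach $1/\sqrt\alpha$ use nodes of large degree, and we do not know the spectral threshold for a given maximum degree. Our results also concern the free energy only. Which of the competing minima fractional message passing selects, for a given schedule and damping, remains open.
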